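\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\LC}{\mathsf{LC}}
\newcommand{\RC}{\mathsf{RC}}
\newcommand{\HK}{\mathsf{HK}}
\newcommand{\HN}{\mathsf{HN}}

\begin{document}

\title[A Triality for Binomial Martingale Transport]
{A Triality for Binomial Martingale Transport with Separated Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huesmann and Stebegg showed that the pointwise transformations of martingale
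optimal transport (MOT) on a product of intervals which preserve competitors and
martingales are affine maps and changes of numeraire. We show that this rigidity
fails for transformations acting on two-point transitions. If the first marginal
lives in a bounded open interval and the second outside its closure, there is a
new symmetry of order three. It permutes the left-curtain, Hobson--Klimmek and
right-curtain couplings cyclically, and it turns lookback problems for Skorokhod
embeddings by exit times into ordinary MOT problems. We then classify all
injective competitor preserving transformations of two-point transitions, for an
open set of starting points with at least two targets on either side of each. No
regularity of the transformation is assumed. Up to affine maps and scaling, the
new symmetry is the only one besides the change of numeraire.
\end{abstract}

\maketitle

\section{Introduction}

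Let $\mu$ and $\nu$ be measures on $\R$ in convex order. Martingale optimal
transport (MOT) asks for the martingale coupling $Q$ of $\mu$ and $\nu$ which
makes $\int c\,dQ$ smallest. Four solutions are classical. The left-curtain and
right-curtain couplings \cite{BeJu16} are optimal for costs with $c_{xyy}<0$ and
$c_{xyy}>0$ respectively. The Hobson--Neuberger coupling \cite{HoNe12} maximizes
$\int|x-y|\,dQ$, and under a dispersion assumption the Hobson--Klimmek coupling
\cite{HoKl15} minimizes it.

Huesmann and Stebegg \cite{HuSt18} studied the symmetries between such
solutions. They considered a bijection $T$ between products of intervals and a
weight $h>0$, acting on couplings by $Q\mapsto T_*(hQ)$. By
\cite[Theorem 1.2]{HuSt18}, if this action preserves competitors and
martingales, then it is an affine map or a change of numeraire. These maps can
exchange the two curtain couplings, but they do not link them to the other two
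solutions. In this article we determine how far this rigidity extends.

The four solutions are all built from two-point transitions, so we let
transformations act on those. A \emph{fork} is a triple $e=(a,x,b)$ with $a<x<b$
(a \emph{proper} fork) or $a=x=b$. It describes a step from the \emph{start} $x$
to the unique probability $\kappa_e$ on the \emph{endpoints} $\{a,b\}$ with mean
$x$. Let $\Delta$ be the set of forks. A \emph{binomial plan} between $\mu$ and
$\nu$ is a finite measure $P$ on $\Delta$ with
\[
 \int\delta_x\,dP=\mu,\qquad \int\kappa_e\,dP=\nu .
\]
We write $P\in\Bin(\mu,\nu)$, and call two plans \emph{competitors} if they have
the same marginals $\mu,\nu$. Every martingale coupling is induced by a binomial
plan, so MOT is a special case of minimizing $\int C\,dP$ over $\Bin(\mu,\nu)$.
A map $T$ of forks and a weight $h>0$ act on plans and costs by
\[
 \tau P:=T_*(hP),\qquad C':=(C/h)\circ T^{-1}.
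\]

We call a pair $(\mu,\nu)$ in convex order \emph{separated} if $\mu$ is
concentrated on $(0,1)$ and $\nu=\nu_-+\nu_+$, with $\nu_-$ on $(-\infty,0)$ and
$\nu_+$ on $(1,\infty)$. Up to an affine map and to atoms at the ends of the
interval, this is the assumption under which \cite{HuSt18} proves uniqueness of
the Hobson--Klimmek embedding. For separated marginals each classical coupling
is induced by a unique plan along which $a$, $x$ and $b$ move monotonically in
the following directions (Proposition \ref{prop:chain}).
\begin{center}
\begin{tabular}{llccc}
 & & $a$ & $x$ & $b$\\ \hline
left-curtain & $\LC$ & $-$ & $+$ & $+$\\
Hobson--Klimmek & $\HK$ & $+$ & $-$ & $+$\\
right-curtain & $\RC$ & $+$ & $+$ & $-$\\
Hobson--Neuberger & $\HN$ & $+$ & $+$ & $+$
\end{tabular}
\end{center}
Our first result is that the cyclic symmetry of this table comes from a symmetry
of the optimization problem. We call it the \emph{triality}.

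\begin{theorem}\label{thm:triality}
Let $m(y)=1/(1-y)$, and for $a<0<x<1<b$ put
\begin{equation}\label{eq:triality}
 T(a,x,b)=\big(m(b),m(a),m(x)\big),\qquad h(a,x,b)=\frac{(1-a)(b-x)}{b-a}.
\end{equation}
If $(\mu,\nu)$ is separated, then so is the pair
\[
 \mu'=m_*\big(|1-y|\,\nu_-\big),\qquad \nu'=m_*\big(|1-y|\,(\mu+\nu_+)\big),
\]
and the following hold.
\begin{enumerate}[(1)]
\item $\tau$ is an affine bijection from $\Bin(\mu,\nu)$ onto $\Bin(\mu',\nu')$,
and $\tau^3$ is the identity.
\item $\tau$ maps the minimizers for $C$ onto the minimizers for $C'$, and $T$
maps $C$-monotone sets to $C'$-monotone sets.
\item $\tau$ maps the classical plans of $(\mu,\nu)$ to those of $(\mu',\nu')$ by
\[
 \LC\mapsto\HK\mapsto\RC\mapsto\LC,\qquad \HN\mapsto\HN .
\]
\end{enumerate}
\end{theorem}

Thus every Hobson--Klimmek coupling of separated marginals is a transformed
left-curtain coupling. The formula is that of a change of numeraire, except that
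the numeraire $1-y$ changes sign inside the state space. Mass whose sign is
reversed passes from one marginal to the other. As a result, the lower part of
the terminal law becomes the new initial law.

Our second result is that there are no further symmetries of this kind. Call
$(I,J)$ a \emph{domain} if $I\subseteq\R$ is open and non-empty and
$J\subseteq\R$ has at least two points strictly on either side of each $x\in I$.
Put $\Delta(I,J)=\Delta\cap(J\times I\times J)$. Inequalities between sets are
meant elementwise.

\begin{theorem}\label{thm:class}
Let $(I,J)$ be a domain, let $T:\Delta(I,J)\to\Delta$ be injective and let
$h:\Delta(I,J)\to(0,\infty)$. Then $\tau$ maps finitely supported competitors to
competitors if and only if there are linearly independent affine functions
$n,\ell$ such that, with $m=\ell/n$, the fork $T(a,x,b)$ is the increasing
rearrangement of $m(a),m(x),m(b)$, and one of the following holds.
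\begin{enumerate}[(1)]
\item $n$ has no zero in the convex hull of $J$, and $h=|n(x)|$.
\item $n$ has a zero $z$, $J=J_-\cup J_+$ with $J_-<I<z<J_+$, and
$h=|n(a)|\frac{b-x}{b-a}$.
\item $n$ has a zero $z$, $J=J_-\cup J_+$ with $J_-<z<I<J_+$, and
$h=|n(b)|\frac{x-a}{b-a}$.
\end{enumerate}
\end{theorem}

No measurability of $T$ or $h$ is assumed. Case (1) is the change of numeraire,
a term which from now on includes affine maps. After affine changes of variable
and a scaling of $h$, cases (2) and (3) are both given by \eqref{eq:triality}.
They occur only when $I$ lies in a gap of $J$. In particular, if $J$ is an
interval, the conclusion of Huesmann and Stebegg remains true for forks.

Forks are the extreme rays of the convex order. Theorem \ref{thm:class}
therefore describes all additive bijections of finitely supported marginals on a
domain. We use this in Theorem \ref{thm:lift} to show that the triality cannot
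be lifted to an additive bijection of all couplings or of all Skorokhod
embeddings.

Binomial plans correspond to Skorokhod embeddings by exit times of random
intervals. On these, the triality turns a payoff depending on the terminal value
and the maximum into a payoff depending on the initial and terminal values. For
example, it permutes the forward start straddle and two one-touch options
cyclically. For compactly supported separated marginals we also characterize the
continuous costs $C$ for which a given classical plan is always optimal (Theorem
\ref{thm:lorentz}). The criterion treats $a$, $x$ and $b$ symmetrically.

\subsection{Related literature}
The change of numeraire was brought to MOT by Campi, Laachir and Martini
\cite{CaLaMa17}, who showed that it exchanges the two curtain couplings.
Beiglb\"ock, Pammer and Riess \cite{BePaRi24} extended it to weak martingale
transport, shadow couplings and continuous time. In these articles and in
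\cite{HuSt18} the numeraire is positive and each marginal is transformed
separately. The pairs $(T,h)$, and the idea of testing them on small
competitors, are taken from \cite{HuSt18}. A similar sign change under
projective maps is known in statics, where it exchanges cables and struts
\cite{RoWh81}.

Descriptions of the classical couplings by three monotone functions appear in
\cite{HoNe12,HoKl15,HoNo19}, see also \cite{HeTo16}. Jourdain and Shao
\cite{JoSh23} treat the Hobson--Neuberger and Hobson--Klimmek couplings for
nested supports. Proposition \ref{prop:chain} is a uniform version of these
constructions. Theorem \ref{thm:lorentz} is a martingale counterpart of the
rearrangement inequality of Lorentz \cite{Lo53}, see also \cite{Ca03}. For a
single starting point, optimal two-point decompositions were studied by Pinelis
\cite{Pi09}.

\subsection{Outline}
Section \ref{sec:prel} fixes notation. Section \ref{sec:chains} constructs the
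four plans and finds the costs for which they are optimal. Section
\ref{sec:trafo} contains the proofs of Theorems \ref{thm:triality} and
\ref{thm:class} and the interpretation in terms of embeddings. Section
\ref{sec:lift} deals with general additive transformations.

\section{Preliminaries}\label{sec:prel}

\subsection{Binomial Martingale Transport}
All measures on $\R$ are finite and have finite first moment. We do not
normalize them, since $\tau$ changes the total mass.

A plan $P$ induces the martingale coupling $Q_P=\int\delta_x\otimes\kappa_e\,dP$.
Every martingale coupling arises in this way. To see this, apply to its kernels
the classical formula
\[
 \kappa=\kappa(\{x\})\,\delta_x+\frac{1}{\int(y-x)^+\,d\kappa}
 \iint_{a<x<b}(b-a)\,\kappa_{(a,x,b)}\,\kappa(da)\,\kappa(db),
\]
valid for every probability $\kappa\ne\delta_x$ with mean $x$ (see \cite{Ob04}).
In particular, by Strassen's theorem, $\Bin(\mu,\nu)\neq\emptyset$ exactly when
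$\mu$ and $\nu$ are in convex order. MOT with cost $c$ corresponds to
$C(e)=\int c(x,y)\,\kappa_e(dy)$. A set of forks is \emph{$C$-monotone} if no
finitely supported plan on it has a competitor of smaller cost.

We write a fork either as $(a,x,b)$ or as $(y_1,y_2,y_3)$, and $\{i,j,k\}$ always
stands for $\{1,2,3\}$. The pair of marginals of $e$ is
$\partial e=(\delta_x,\kappa_e)$. For a proper fork put
\[
 w_i=\frac{|y_j-y_k|}{y_3-y_1},\qquad d_i=w_j|y_j-y_i|=w_k|y_k-y_i|.
\]
Then $\kappa_e=w_1\delta_a+w_3\delta_b$ and $w_2=1$, so $w_i$ is the mass which
$\partial e$ puts on $y_i$. The martingale property reads
\begin{equation}\label{eq:mart}
 \sum_{i=1}^3(-1)^i\,w_i\,(1,y_i)=0\quad\text{in }\R^2 .
\end{equation}
Explicitly, $d_1=x-a$, $d_2=(x-a)(b-x)/(b-a)$ and $d_3=b-x$.

\begin{definition}
A \emph{box} is a set $K=K_1\times K_2\times K_3$ with $K_1<K_2<K_3$. A
\emph{rectangle with pivot $i$} is a box with $|K_i|=1$ and $|K_j|=|K_k|=2$. We
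list its elements $e^1,\dots,e^4$ cyclically, so that consecutive forks differ in
one coordinate.
\end{definition}

A plan $P$ on a box has three partial marginals $\rho_i=(y_i)_*(w_iP)$, and
$\mu=\rho_2$, $\nu=\rho_1+\rho_3$. Plans with separated marginals are
concentrated on the box $D$ with sides
\[
 D_1=(-\infty,0),\qquad D_2=(0,1),\qquad D_3=(1,\infty).
\]

\begin{lemma}\label{lem:rect}
A rectangle with pivot $i$ satisfies
$\sum_{r=1}^4(-1)^r\,\partial e^r/d_i(e^r)=0$.
\end{lemma}

\begin{proof}
The pair $\partial e/d_i(e)$ puts mass $1/|y_j-y_i|$ on $y_j$ and mass
$1/|y_k-y_i|$ on $y_k$. These masses cancel in pairs in the alternating sum.
Since $w_2=w_1+w_3$, the mass on $y_i$ is a fixed signed sum of the other two, so
it cancels as well.
\end{proof}

\subsection{Embeddings by exit times}\label{ssec:sep}
Let $W$ be a Brownian motion in some filtration, with an arbitrary starting law.
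An \emph{embedding} is a non-negative multiple of the law of the stopped path
$((W_t)_{t\le\theta},\theta)$, where $\theta$ is a finite stopping time and
$W_{\cdot\wedge\theta}$ is uniformly integrable. Its marginals are the
corresponding multiples of the laws of $W_0$ and $W_\theta$.

A binomial plan defines an \emph{exit time embedding} with the same marginals:
draw a fork $(a,x,b)$ at time zero, start at $x$ and stop on hitting $\{a,b\}$.
We write $\P_e$ and $\E_e$ for probability and expectation given the fork $e$,
and $\overline W$ and $\underline W$ for the maximum and minimum of the stopped
path. Three costs on $D$ will play a special role:
\begin{equation}\label{eq:G}
\begin{gathered}
 G_1=\frac{d_1}{1-a}=\P_e[\overline W\ge1],\qquad
 G_3=\frac{d_3}{b}=\P_e[\underline W\le0],\\
 G_2=d_2=\tfrac12\,\E_e|W_\theta-W_0| .
\end{gathered}
\end{equation}

\section{MOT via Chains}\label{sec:chains}

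For $\eps\in\{\pm1\}^3$ we order forks by comparing
$(\eps_1y_1,\eps_2y_2,\eps_3y_3)$ coordinatewise. An \emph{$\eps$-chain} is a
totally ordered set. The patterns $\eps$ and $-\eps$ have the same chains, so
the table in the introduction lists all cases.

\begin{proposition}\label{prop:chain}
Let $(\mu,\nu)$ be separated. For every $\eps$ there is exactly one plan
$P^\eps\in\Bin(\mu,\nu)$ which is concentrated on an $\eps$-chain.
\end{proposition}

\begin{proof}
Assume $\mu\neq0$. Let $(\rho_1,\rho_2,\rho_3)=(\nu_-,\mu,\nu_+)$, with total
masses $M_i$. Let $q_i:(0,M_i)\to D_i$ push Lebesgue measure to $\rho_i$, with
$\eps_iq_i$ non-decreasing. For $u\in[0,M_2]$ consider the system
\begin{equation}\label{eq:system}
 u_1+u_3=u,\qquad \int_0^{u_1}q_1+\int_0^{u_3}q_3-\int_0^uq_2=0,
 \qquad u_i\in[0,M_i].
\end{equation}
After eliminating $u_1$, the left side of the second equation is continuous and
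strictly increasing in $u_3\in[(u-M_1)^+,u\wedge M_3]$. At the left end of this
interval we have $u_3=0$ or $u_1=M_1$. Since $\mu$ and $\nu$ have the same mass
and mean, the value there is
\[
 \int_0^u(q_1-q_2)\le0\qquad\text{or}\qquad
 \int_u^{M_2}q_2-\int_{u_3}^{M_3}q_3\le0
\]
respectively. In the same way it is non-negative at the right end. So
\eqref{eq:system} has a unique solution $u_1(u),u_3(u)$.

Let $s_1,s_3$ be the increments of this solution over an interval of length
$s>0$. Then $s_1+s_3=s$ and $s_1\bar a+s_3\bar b=s\bar x$ for some
$(\bar a,\bar x,\bar b)\in D$, which forces $s_1,s_3>0$. Hence $u_1$ and $u_3$ are
strictly increasing Lipschitz maps onto $[0,M_1]$ and $[0,M_3]$. Put
\[
 e(u)=\big(q_1(u_1(u)),\,q_2(u),\,q_3(u_3(u))\big).
\]
A change of variables gives
$\int_0^{u_i(u)}q_i=\int_0^u(q_i\circ u_i)\,u_i'$. Differentiating
\eqref{eq:system} therefore yields $u_i'=w_i(e(u))$ almost everywhere. So the
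image of Lebesgue measure under $e(\cdot)$ has partial marginals $\rho_i$, and it
lives on an $\eps$-chain.

Conversely, let $P\in\Bin(\mu,\nu)$ live on an $\eps$-chain. The function
$\sum_i\eps_iy_i$ is strictly increasing on the chain. Using its quantiles, we
write $P$ as the image of Lebesgue measure on $(0,M_2)$ under a non-decreasing
map $\tilde e$. Put $\tilde u_i(u)=\int_0^uw_i(\tilde e(s))\,ds$. The function
$y_i\circ\tilde e\circ\tilde u_i^{-1}$ has law $\rho_i$ and is monotone in the
direction $\eps_i$, so it equals $q_i$ off a countable set. By \eqref{eq:mart},
$(\tilde u_1,\tilde u_3)$ solves \eqref{eq:system}. Thus $\tilde e=e$ almost
everywhere.
\end{proof}

\begin{remark}\label{rem:names}
These plans induce the couplings named in the table. For $\eps=(-,+,+)$, no
endpoint of a fork lies strictly between two endpoints of forks with a smaller
start. So the coupling is left-monotone, and the left-curtain coupling is the
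only left-monotone martingale coupling \cite[Theorem 5.3]{BeJu16}. The
right-curtain case is its mirror image. For the other two patterns we use
\cite[Propositions 2.5 and 2.8]{JoSh23}. For separated marginals, there is
exactly one martingale coupling whose downward and upward targets are both
non-increasing in the start, and it minimizes $\int|x-y|\,dQ$. There is exactly
one for which both are non-decreasing, and it maximizes this integral.
\end{remark}

Recall that $g$ is \emph{submodular} if
$g(u,v)+g(u',v')\le g(u,v')+g(u',v)$ whenever $u<u'$ and $v<v'$, and
\emph{supermodular} if $-g$ is submodular.

\begin{theorem}\label{thm:lorentz}
Let $K\subseteq D$ be a compact box and let $C:K\to\R$ be continuous. The
following are equivalent.
\begin{enumerate}[(i)]
\item $P^\eps$ minimizes $\int C\,dP$ over $\Bin(\mu,\nu)$ for all $\mu$ on $K_2$
and $\nu$ on $K_1\cup K_3$ in convex order.
\item For each $i$ and each fixed $y_i$, the function $C/d_i$ is submodular in
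$(\eps_jy_j,\eps_ky_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rect}, the two diagonals of a rectangle with pivot $i$,
weighted by $1/d_i$, are competitors. Exactly one of them is an $\eps$-chain, and
(ii) says that it costs no more than the other. So (i) implies (ii). We prove the
converse in three steps.

\emph{Step 1.} Suppose that $K$ is finite and that the inequalities in (ii) are
strict. By a \emph{move} we mean a transfer of mass from the unordered diagonal
of a rectangle to the ordered one, in the proportions of Lemma \ref{lem:rect}. A
move preserves the marginals and strictly lowers the cost. Suppose that a
minimizer charges two incomparable forks $e$ and $f$. If they share a
coordinate, a single small move gives a contradiction.

Otherwise they are opposite vertices of a box with two points on each side.
Label its vertices by words in $\{0,1\}^3$, where $0$ marks the smaller value of
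$\eps_ly_l$. Exchanging $e$ and $f$ if necessary, we can list the coordinates in
an order $(i,j,k)$ for which $e=001$ and $f=110$. Put
$R=w_j/w_i=|y_k-y_i|/|y_k-y_j|$ and consider the two moves
\[
 \{001,100\}\to\{000,101\},\qquad \{110,101\}\to\{100,111\}.
\]
Let the first remove mass $\alpha$ from $100$. As it preserves $\rho_i$, it adds
$\beta=\alpha\, w_i(100)/w_i(101)$ to $101$. Let the second remove $\beta$ from
$101$. As it preserves $\rho_j$, it adds
\[
 \beta\,\frac{w_j(101)}{w_j(100)}=\alpha\,\frac{R(101)}{R(100)}
\]
to $100$. If $R(101)\ge R(100)$, the sum of the two moves removes mass only from
$e$ and $f$. For small $\alpha$ this contradicts minimality. Exchanging the roles
of $i$ and $j$ gives a contradiction if $R(011)\le R(010)$. One of these two
inequalities holds, because
\[
 \frac{\partial\log R}{\partial y_k}=\frac{y_i-y_j}{(y_k-y_i)(y_k-y_j)}
\]
has constant sign on $D$. So the minimizer lives on a chain and equals $P^\eps$.

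\emph{Step 2.} Let $K$ be finite. It suffices to find one cost $C_0$ for which
(ii) is strict, since we can then apply Step 1 to $C+\eta C_0$ and let
$\eta\downarrow0$. Consider the costs \eqref{eq:G}. The ratio $G_i/d_i$ depends
on $y_i$ only. For $j\ne i$ and fixed $y_j$, the ratio $G_i/d_j$ is strictly
supermodular in $(y_i,y_k)$. Indeed, for $G_2$ both mixed derivatives equal
$(b-a)^{-2}$. For $G_1$ we have
\[
 \frac{G_1}{d_2}=\frac{1}{1-a}\cdot\frac{b-1}{b-x}+\frac1{b-x},\qquad
 \frac{G_1}{d_3}=\frac{b-a}{1-a}\cdot\frac1{b-x}-\frac1{1-a},
\]
and in each product the two factors are strictly increasing functions of the two
free variables. The reflection $y\mapsto1-y$ gives the claim for $G_3$. If all
$\eps_i$ are equal, take $C_0=-G_1-G_2$. If $\eps_i\ne\eps_j=\eps_k$, take
$C_0=G_i-\lambda G_j$ with $\lambda>0$ small.

\emph{Step 3.} Let $K$ be compact and $P\in\Bin(\mu,\nu)$. Choose finitely
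supported plans $P_n$ on $K$ converging weakly to $P$, and let $P_n^\eps$ be the
chain plan with the marginals of $P_n$. Along a subsequence, $P_n^\eps$ converges
to some $\tilde P\in\Bin(\mu,\nu)$. The set of comparable pairs is closed, so it
carries $\tilde P\otimes\tilde P$. Hence the support of $\tilde P$ is a chain and
$\tilde P=P^\eps$. Now pass to the limit in
$\int C\,dP_n^\eps\le\int C\,dP_n$.
\end{proof}

The criterion also solves problems over all martingale couplings which are not
linear. Functionals of the following type arise in bounds for VIX futures
\cite{GuMeNu17}.

\begin{example}
Let $K\subseteq D$ be a compact box on which $a+b\ge2x$. Let $\mu$ on $K_2$ be
atomless, and let $\nu$ on $K_1\cup K_3$ dominate it in convex order. Then the
left-curtain coupling minimizes $\int\sqrt{\operatorname{Var}(Q_x)}\,\mu(dx)$
over all martingale couplings $Q=\mu(dx)Q_x(dy)$ of $\mu$ and $\nu$.

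To see this, put $p=x-a$, $q=b-x$, $r=b-a$ and $C=\sqrt{pq}$. With
$g(s)=\sqrt{\exp(s)-1}$ we have
\[
 \frac C{d_1}=g\Big(\log\frac rp\Big),\qquad
 \frac C{d_2}=2\cosh\Big(\frac12\log\frac pq\Big),\qquad
 \frac C{d_3}=g\Big(\log\frac rq\Big).
\]
The function $g$ is concave on $(0,\log2]$ and convex on $[\log2,\infty)$, and
$r/q\le2\le r/p$ on $K$. A convex function of a difference is submodular, so
(ii) holds for $\eps=(-,+,+)$. By Jensen's inequality the value of $Q_P$ is at
least $\int C\,dP$. Equality holds for $P^\eps$, because in a chain only
countably many starts belong to more than one fork.
\end{example}

\section{Transformations of Forks}\label{sec:trafo}

\subsection{Classifying the Transformations}
We first compute how a M\"obius map acts on a single fork.

\begin{lemma}\label{lem:mobius}
Let $n,\ell$ be linearly independent affine functions and $m=\ell/n$. Let $e$ be a
proper fork with $n(y_i)\neq0$ for all $i$. Let $e'$ be the increasing
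rearrangement of the points $m(y_i)$, with $m(y_i)$ in position $\sigma(i)$. Then
there is $h>0$ such that
\begin{equation}\label{eq:weights}
 h\,w_{\sigma(i)}(e')=|n(y_i)|\,w_i(e),\qquad i=1,2,3.
\end{equation}
The start of $e'$ is $m(x)$ if $n$ has no zero in $(a,b)$. It is $m(a)$ if $n$
vanishes in $(x,b)$, and $m(b)$ if $n$ vanishes in $(a,x)$.
\end{lemma}

\begin{proof}
There is a constant $c\ne0$ with $m(y)-m(y')=c(y-y')/(n(y)n(y'))$. Hence
\[
 |m(y_j)-m(y_k)|=\frac{|c|}{|n(a)n(x)n(b)|}\;|n(y_i)|\,|y_j-y_k|,
\]
which gives \eqref{eq:weights}. The map $m$ preserves or reverses the cyclic order
of the projective line. So the two entries of $e$ which are adjacent to the pole
of $m$ become the endpoints of $e'$.
\end{proof}

For the converse we show that a competitor preserving map acts coordinatewise on
each box, and then that it is a M\"obius map there. Two lemmas are needed.

\begin{lemma}\label{lem:four}
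Let $f^1,\dots,f^4$ be distinct forks with
$\sum_r(-1)^r\lambda_r\,\partial f^r=0$, where all $\lambda_r>0$. Then one of the
following holds.
\begin{enumerate}[(i)]
\item The forks are proper and form, in this cyclic order, a rectangle with
pivot $2$.
\item After a cyclic relabelling, $f^1,f^2$ have a start $x$ and $f^3,f^4$ have a
start $x'\ne x$. Moreover, $\kappa_{f^1}-\kappa_{f^2}$ and
$\kappa_{f^3}-\kappa_{f^4}$ have the same support.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f^r=(a^r,x^r,b^r)$. The first marginal gives $\{x^1,x^3\}=\{x^2,x^4\}$. If
$x^1\ne x^3$, then after relabelling $x^1=x^2$ and $x^3=x^4$, with
$\lambda_1=\lambda_2$ and $\lambda_3=\lambda_4$. The second marginal then gives
(ii).

Otherwise all starts equal some $x$. The fork $(x,x,x)$ cannot occur, since no
other fork with start $x$ has an endpoint at $x$. The second marginal gives
$\{a^1,a^3\}=\{a^2,a^4\}$ and $\{b^1,b^3\}=\{b^2,b^4\}$. As the four forks are
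distinct, both sets have two elements. So $a$ is constant along one pair of
opposite sides of the cycle and $b$ along the other pair. This is (i).
\end{proof}

\begin{lemma}\label{lem:one}
Let $g$ be a function on a box. Suppose that on every rectangle in the box, $g$
is independent of at least one of the two varying coordinates. Then $g$ depends
on at most one coordinate.
\end{lemma}

\begin{proof}
If $g$ is not constant, then $g(e)\ne g(f)$ for two forks which differ in a
single coordinate $i$. Change another coordinate of $e$ and $f$ to a common new
value. This produces a rectangle on which $g$ depends on $y_i$, so the two values
of $g$ do not change. Repeating this, we see that $g$ is constant on the slices
$\{y_i=y_i(e)\}$ and $\{y_i=y_i(f)\}$. Any other slice contains a fork which
differs from $e$ and $f$ only in coordinate $i$. Its value differs from $g(e)$ or
from $g(f)$, so the same argument applies.
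\end{proof}

\begin{proposition}\label{prop:box}
Let $K$ be a box with at least two points on each side. Let $T:K\to\Delta$ be
injective and $h>0$, and suppose that $\tau$ maps finitely supported competitors
to competitors. Then there are a permutation $\sigma$ and linearly independent
affine functions $n,\ell$ such that, for all $e\in K$ and all $i$, the fork $Te$
is proper, has the entry $\ell(y_i)/n(y_i)$ in position $\sigma(i)$, and
\begin{equation}\label{eq:n}
 n(y_i)=(-1)^{i+\sigma(i)}\,\frac{h(e)\,w_{\sigma(i)}(Te)}{w_i(e)} .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:rect}, the image of every rectangle satisfies the hypothesis of
Lemma \ref{lem:four}.

\emph{Step 1: $T$ acts coordinatewise.} By Lemmas \ref{lem:four} and
\ref{lem:one}, the start of $Te$ depends on at most one coordinate of $e$.
Suppose it is constant. Then all images of rectangles are of type (i), and by
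Lemma \ref{lem:one} each endpoint of $Te$ depends on at most one coordinate. So
$T$ is independent of some coordinate, which contradicts injectivity. Hence the
start is a non-constant function $t_i(y_i)$ for some $i$.

On a slice $\{y_i=u\}$ all images of rectangles are of type (i). In particular
all forks $Te$ are proper. By Lemma \ref{lem:one} and injectivity, the endpoints
of $Te$ on this slice are injective functions $f_u(y_j)$ and $g_u(y_k)$. Their
ranges lie on opposite sides of $t_i(u)$.

Suppose $t_i(u)\ne t_i(v)$, and take $y_j\ne y_j'$ in $K_j$ and $y_k\in K_k$. The
rectangle with sides $\{u,v\}$, $\{y_j,y_j'\}$ and $\{y_k\}$ has an image of type
(ii). A non-zero signed measure with vanishing mass and mean cannot be carried by
two points. The equality of supports in Lemma \ref{lem:four} therefore reads
\[
 \{f_u(y_j),f_u(y_j'),g_u(y_k)\}=\{f_v(y_j),f_v(y_j'),g_v(y_k)\}.
\]
Intersecting over two values of $y_k$ gives
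$\{f_u(y_j),f_u(y_j')\}=\{f_v(y_j),f_v(y_j')\}$, and hence $g_u=g_v$. By symmetry
$f_u=f_v$. If $t_i(u)=t_i(v)$, we reach the same conclusion by comparing both
slices with one where $t_i$ takes another value.

So $t_j:=f_u$ and $t_k:=g_u$ do not depend on $u$. It follows that, for a fixed
permutation $\sigma$, the fork $Te$ has $t_l(y_l)$ in position $\sigma(l)$ for
$l=1,2,3$. The three maps $t_l$ are injective and have disjoint ranges.

\emph{Step 2: the right side of \eqref{eq:n} depends only on $y_i$.} Now let $i$
be any index, and let $e,e'$ differ only in a coordinate $k\ne i$. Complete them
to a rectangle by choosing a second value of $y_i$. In the relation of Lemma
\ref{lem:rect} they have coefficients $\lambda$ and $-\lambda'$, say, and they
are the only forks which charge $y_i$. Likewise $Te$ and $Te'$ are the only forks
of the image which charge $t_i(y_i)$. Therefore
\[
 \lambda\,w_i(e)=\lambda'\,w_i(e'),\qquad
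 \lambda\,h(e)\,w_{\sigma(i)}(Te)=\lambda'\,h(e')\,w_{\sigma(i)}(Te').
\]
Dividing these identities proves the claim.

\emph{Step 3.} By Step 2, \eqref{eq:n} defines a function $n$ without zeros on
$K_1\cup K_2\cup K_3$. Put $\ell=nt_i$ on $K_i$. Identity \eqref{eq:mart} for $Te$
becomes
\[
 \sum_i(-1)^i\,w_i(e)\,\big(n(y_i),\ell(y_i)\big)=0 .
\]
So on the three entries of each $e\in K$, the functions $n$ and $\ell$ agree with
affine functions. Forks which differ in one coordinate share two entries, so
these affine functions do not depend on $e$. They are linearly independent
because $\ell/n$ is not constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Suppose $(T,h)$ has one of the three forms. By Lemma \ref{lem:mobius}, $h$ is the
factor in \eqref{eq:weights}. Write $\Lambda\rho=m_*(|n|\rho)$, and in cases (2)
and (3) let $\nu_\pm$ be the restriction of $\nu$ to $J_\pm$. If $P$ has
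marginals $(\mu,\nu)$, then $\tau P$ has marginals
\begin{equation}\label{eq:marginals}
 (\Lambda\mu,\Lambda\nu),\qquad
 \big(\Lambda\nu_-,\Lambda(\mu+\nu_+)\big),\qquad
 \big(\Lambda\nu_+,\Lambda(\mu+\nu_-)\big)
\end{equation}
in cases (1), (2) and (3) respectively. So $\tau$ preserves competitors.

For the converse, apply Proposition \ref{prop:box} to the boxes
\[
 K(x,x')=\big(J\cap(-\infty,x)\big)\times\big(I\cap[x,x']\big)\times
 \big(J\cap(x',\infty)\big),\qquad x<x'\text{ in }I.
\]
The data $(\sigma,n,\ell)$ are determined by the restriction of $(T,h)$ to any
sub-box with two points on each side. If $[x,x']\subseteq[\bar x,\bar x']$, then
$K(x,x')$ and $K(\bar x,\bar x')$ share such a sub-box. Any two of the intervals
$[x,x']$ lie in a third, so $(\sigma,n,\ell)$ is the same for all boxes. Since
$I$ is open, the boxes cover all proper forks in $\Delta(I,J)$. On these forks
\eqref{eq:n} gives $h=|n(y_i)|\,w_i$, where $\sigma(i)=2$.

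Suppose $\sigma(1)=2$. By \eqref{eq:n}, $n(a),n(x)<0<n(b)$ for every proper fork.
So $n$ has a zero $z>I$, and every point of $J$ which exceeds a point of $I$ also
exceeds $z$. Since $I$ is open, the remaining points of $J$ lie strictly below
$I$. In particular all forks are proper, and we are in case (2). In the same way,
$\sigma(3)=2$ leads to case (3).

Suppose finally that $\sigma(2)=2$. Every point of $J$ is an endpoint of a proper
fork, so \eqref{eq:n} shows that $n>0$ on $J$, and hence on its convex hull. It
remains to consider a fork $(x,x,x)$ with $x\in I\cap J$. Choose $a<x'<x<b$ with
$x'\in I$ and $a,b\in J$. With $\lambda=(x'-a)/(x-a)$ we have
\[
 \partial(a,x',x)+\lambda\,\partial(a,x,b)
 =\partial(a,x',b)+\lambda\,\partial(x,x,x).
\]
The identity $h(e)\,\partial Te=(\Lambda\delta_{y_2},\Lambda\kappa_e)$ holds for
the three proper forks in this relation. Since $\tau$ preserves competitors, it
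holds for $(x,x,x)$ as well. This is case (1).
\end{proof}

\subsection{Carrying Optimizers Along the Triality}

\begin{proof}[Proof of Theorem \ref{thm:triality}]
The map $m(y)=1/(1-y)$ restricts to increasing bijections
$D_1\to D_2\to D_3\to D_1$. Apply Lemma \ref{lem:mobius} with $n(y)=1-y$ and
$\ell=1$. Here $\sigma$ is the cycle $1\to2\to3\to1$, and the case $i=1$ of
\eqref{eq:weights} identifies $h$ with the weight in \eqref{eq:triality}. Hence
\[
 \rho_{\sigma(i)}(\tau P)=m_*\big(|1-y|\,\rho_i(P)\big)
\]
for every plan $P$ on $D$. These measures have finite mass and first moment,
because $(1+|m(y)|)\,|1-y|=|1-y|+1$. So $\tau$ maps $\Bin(\mu,\nu)$ into
$\Bin(\mu',\nu')$, and $(\mu',\nu')$ is separated.

The third iterate of $m$ is the identity, and
\[
 |1-y|\;|1-m(y)|\;|1-m(m(y))|=|1-y|\cdot\frac{|y|}{|1-y|}\cdot\frac1{|y|}=1 .
\]
Using \eqref{eq:weights} three times gives $h(e)h(Te)h(T^2e)=1$. Thus $\tau^3$ is
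the identity. The marginals of $\tau P$ depend only on those of $P$, so $\tau^2$
maps $\Bin(\mu',\nu')$ into $\Bin(\mu,\nu)$. This proves (1).

Statement (2) follows from (1) and the identity $\int C'\,d\tau P=\int C\,dP$.
Finally, $m$ is increasing on each $D_i$, so $T$ maps
$(\eps_1,\eps_2,\eps_3)$-chains to $(\eps_3,\eps_1,\eps_2)$-chains. The
uniqueness in Proposition \ref{prop:chain} gives (3).
\end{proof}

\begin{example}
The left-curtain plan $\delta_{(-1,1/2,2)}+\delta_{(-2,2/3,3)}$ is mapped to
$\delta_{(-1,1/2,2)}+\frac75\,\delta_{(-1/2,1/3,3)}$. In the image both endpoints
decrease as the start increases, so it is a Hobson--Klimmek plan.
\end{example}

\begin{remark}
The family $\HN$ cannot be joined to the other three. By Theorem
\ref{thm:class}, every injective competitor preserving map on $D$ comes from a
M\"obius map, which is monotone in the same direction on all three $D_i$. It
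therefore maps $(+,+,+)$-chains to $(+,+,+)$-chains. Two forks which differ in
every coordinate form a chain for only one of the four patterns. So the four
families fall into exactly two classes under transformations of forks, compared
with three classes under changes of numeraire.
\end{remark}

\begin{remark}
Under the general dispersion assumption of \cite{HoKl15}, the measure
$(\mu-\nu)^+$ lives on a bounded interval and $(\nu-\mu)^+$ on its complement.
The Hobson--Klimmek coupling then leaves $\mu\wedge\nu$ in place and couples
these two remainders. If they do not charge the ends of the interval, Theorem
\ref{thm:triality} applies to this moving part after an affine map.
\end{remark}

\subsection{The Triality for Exit Time Embeddings}
Since $|m(y)-m(y')|=|y-y'|/(|1-y|\,|1-y'|)$, identity \eqref{eq:weights} gives
\begin{equation}\label{eq:d}
 h(e)\,d_{\sigma(i)}(Te)=\frac{d_i(e)}{|1-y_i|},\qquad\text{so that}\qquad
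 \frac{C'}{d_{\sigma(i)}}(Te)=|1-y_i|\,\frac{C}{d_i}(e).
\end{equation}
Let $\mathcal F_i$ be the space of costs on $D$ of the form
$d_i\,\big(g(y_i,y_j)+\tilde g(y_i,y_k)\big)$ with Borel functions $g,\tilde g$.

\begin{proposition}\label{prop:lookback}
The map $C\mapsto C'$ permutes the spaces
$\mathcal F_1\to\mathcal F_2\to\mathcal F_3\to\mathcal F_1$ and the costs
$G_1\mapsto G_2\mapsto G_3\mapsto G_1$. The space $\mathcal F_2$ consists exactly
of the MOT costs $\E_e[c(W_0,W_\theta)]$ with $c$ Borel. For bounded Borel $F$,
\[
 \E_e[F(W_\theta,\overline W)]\in\mathcal F_1,\qquad
 \E_e[F(W_\theta,\underline W)]\in\mathcal F_3 .
\]
\end{proposition}

\begin{proof}
The statement about the spaces follows from \eqref{eq:d}. The same identity gives
\begin{gather*}
 h\cdot G_2\circ T=\frac{d_1}{1-a}=G_1,\qquad
 h\cdot G_3\circ T=\frac{d_2}{(1-x)\,m(x)}=G_2,\\
 h\cdot G_1\circ T=\frac{d_3}{(b-1)(1-m(b))}=G_3 .
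\end{gather*}
The description of $\mathcal F_2$ follows from
\[
 \E_e[c(W_0,W_\theta)]=d_2\Big(\frac{c(x,a)}{x-a}+\frac{c(x,b)}{b-x}\Big).
\]
For $s\in[x,b]$ we have $\P_e[\overline W\ge s]=(x-a)/(s-a)$, and $W_\theta=a$
unless $\overline W=b$. Therefore
\[
 \E_e[F(W_\theta,\overline W)]
 =d_1\Big(\int_x^1\frac{F(a,s)}{(s-a)^2}\,ds
 +\int_1^b\frac{F(a,s)}{(s-a)^2}\,ds+\frac{F(b,b)}{b-a}\Big),
\]
which lies in $\mathcal F_1$. The minimum is treated by reflection.
\end{proof}

For separated marginals, optimizing $\E[F(W_\theta,\overline W)]$ over the exit
time embeddings of $(\mu,\nu)$ is thus an ordinary MOT problem for
$(\mu',\nu')$. For instance, by Remark \ref{rem:names} the cost $G_2$ is
minimized by $\HK$ and maximized by $\HN$. Theorem \ref{thm:triality} now shows
that, among exit time embeddings, $\LC$ minimizes the probability of reaching the
level $1$, $\RC$ minimizes the probability of reaching the level $0$, and $\HN$
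maximizes both.

\section{Beyond Binomial Plans}\label{sec:lift}

One might hope for further symmetries by acting on other objects than forks, such
as paths. We show that additive bijections which respect the marginals give
nothing new on finitely supported marginals.

Let $\mathcal O(I,J)$ be the cone of pairs of finitely supported measures, $\mu$
on $I$ and $\nu$ on $J$, in convex order. Let $\mathcal M(I,J)$ be the cone of
martingale couplings with marginals in $\mathcal O(I,J)$. Let $\mathcal S(I,J)$
be the cone of all embeddings with such marginals, in the sense of Section
\ref{ssec:sep}.

\begin{theorem}\label{thm:lift}
Let $(I,J)$ be a domain and let $I',J'\subseteq\R$.
\begin{enumerate}[(1)]
\item Every additive bijection $L:\mathcal O(I,J)\to\mathcal O(I',J')$ is one of
the maps \eqref{eq:marginals}, with $n,\ell$ as in the corresponding case of
Theorem \ref{thm:class}.
\item Let $\Phi$ be an additive bijection $\mathcal M(I,J)\to\mathcal M(I',J')$
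or $\mathcal S(I,J)\to\mathcal S(I',J')$. Suppose that two elements have the same
marginals if and only if their images do. Then $\Phi$ acts on marginals by a
change of numeraire, $(\mu,\nu)\mapsto(\Lambda\mu,\Lambda\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A non-negative additive function on $[0,\infty)$ is linear. So an additive
bijection between cones of positive measures is positively homogeneous, and it
preserves extreme rays.

(1) Every element of $\mathcal O(I,J)$ is a finite positive combination of pairs
$\partial e$. Each $\partial e$ spans an extreme ray, because a measure on
$\{a,b\}$ is determined by its mass and mean. So these are exactly the extreme
rays, and the same holds for $(I',J')$. Hence $L(\partial e)=h(e)\,\partial Te$
with $T$ injective and $h>0$. By additivity $(T,h)$ preserves competitors, and
Theorem \ref{thm:class} applies.

(2) The map $\Phi$ induces an additive bijection $L$ as in (1). By symmetry it
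suffices to exclude case (2) of Theorem \ref{thm:class}, in which the new initial
law is $\Lambda\nu_-$.

Consider couplings first. The only coupling with marginals $\partial e$ is
$Q_e=\delta_x\otimes\kappa_e$, so $\Phi(Q_e)=h(e)\,Q_{Te}$. For a rectangle
$\{a,a'\}\times\{x\}\times\{b,b'\}$, Lemma \ref{lem:rect} gives
$\sum_r(-1)^rQ_{e^r}/d_2(e^r)=0$. Apply $\Phi$ and restrict to the start $m(a)$.
This shows that $Q_{T(a,x,b)}$ and $Q_{T(a,x,b')}$ are proportional, which is
false.

Now consider embeddings. Choose $a'<a<x<s<b$ with $x\in I$ and $a,a',b\in J$.
Start at $x$ and run until $\{a,s\}$ is hit. Stop if the path is at $a$, and
otherwise continue until $\{a',b\}$ is hit. Let $\xi$ be the law of the stopped
path. An embedding which is absolutely continuous with respect to $\xi$ starts at
$x$ and almost surely stops by the same non-randomized rule, so it is a multiple
of $\xi$. Thus $\xi$ spans an extreme ray. However, the initial law of
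$\Phi(\xi)$ charges both $m(a)$ and $m(a')$. Splitting $\Phi(\xi)$ according to
the starting point shows that it is not extreme, a contradiction.
\end{proof}

\end{document}
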